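# WHAT SETS THE FAST EIGENVALUES OF A NEURAL ODE TRAINED BY COLLOCATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A single trajectory does not identify the transverse Jacobian eigenvalues of an ODE, yet every model trained on it has such eigenvalues. We determine which ones simultaneous collocation selects. For a densely sampled smooth trajectory with small isotropic noise, we prove that smooth near-minimizers of the objective maximize the effective degrees of freedom of the trajectory fit at every point. For two-stage Radau IIA in any dimension, all transverse eigenvalues are then asymptotic to $-3/h$, where $h$ is the local sampling step, provided the ratio $\gamma$ of data weight to continuity weight satisfies $\gamma^3+2\gamma^2\ge4$. This value depends on neither the true dynamics nor the size of the noise. The threshold $\gamma_c\approx1.1304$ is sharp. Equal weights fall just below it, and there training selects arbitrarily large one-step amplification if the model class allows it. Thus collocation can produce a stable, stiff model whose fast time scale is set by the sampling grid.

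## 1 INTRODUCTION

A neural ODE represents unknown dynamics as

$$\frac{du}{dt}=f(u),\qquad u\in\mathbb R^d,\tag{1}$$

with $f$ fitted to observations. For stiff systems, the Jacobian $J_f$ is of particular interest because its large eigenvalues describe the fast relaxation. These eigenvalues are hard to learn by shooting, whose sensitivities to large rates vanish (Fronk & Petzold, 2025).

Anonymous (2027) addresses this difficulty with derivative matching followed by penalized Radau IIA collocation. That paper also exhibits a limit on any training method. The systems

$$x'=-x,\qquad y'=(a-1)x-ay,\qquad x(0)=y(0)=1,\tag{2}$$

share the trajectory $x=y=e^{-t}$ for every $a$, so the data say nothing about the eigenvalue $-a$. Training nevertheless returns a value for it. If the dynamics do not set that value, what does?

One might expect the objective to be flat in the unidentified directions, leaving the choice to the initialization. We show that small observation noise removes this freedom. Noise displaces the samples from the curve, and the cost of fitting those displacements depends on the transverse Jacobian. The noise variance multiplies this cost, so it has no effect on the minimizer.

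For an arbitrary smooth trajectory with unit tangent $\tau$, the selected field $\hat f$ satisfies

$$h\,J_{\hat f}\longrightarrow-3\,(I-\tau\tau^\top)\tag{3}$$

uniformly along the trajectory when $\gamma\ge\gamma_c$. The number $-3$ is the zero of the Radau IIA stability function.

Two results lead to this conclusion. The first reduces nonlinear, nonparametric training on one noisy trajectory to a maximization over $d\times d$ matrices. The second is a sharp trace inequality that resolves this maximization without assuming normality or stability (Section 3). We use them to describe the learned spectrum on both sides of the threshold, including the equal weights used by Anonymous (2027), and for other Runge–Kutta methods (Section 4).

## 2 RELATED WORK

Kim et al. (2021) train stiff neural ODEs using scaling and stabilized gradients. Valorani (2026) emphasizes that data dominated by a slow manifold give poor fast eigenvalues, and proposes exciting the fast directions. Together with example (2), this explains why the true spectrum can be missed. Our concern is the spectrum that replaces it.

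The influence of the integrator on a learned field has been studied through inverse modified equations (Zhu et al., 2022) and stability regions (Lu & Tsai, 2025; Farenga & Manzoni, 2026). Sensor noise is known to add damping in dynamic mode decomposition (Dawson et al., 2016), and denoising maps contract toward the data (Alain & Bengio, 2014). These last two results are the closest precedents for (3). They suggest it in the formal limit $\gamma=\infty$, where the states are pinned to the observations and training is a regression. At finite $\gamma$ the states move, the reduced problem is nonconvex, and the regression answer can be wrong.

Joint penalized estimation of states and parameters is well established (Ramsay et al., 2007), as is the inconsistency that many nuisance variables can cause (Neyman & Scott, 1948). Symes (2020) eliminates the states in a wave inversion example and shows that the resulting parameter-dependent weight creates minima at the parameter bounds. We use the same elimination idea. We also use the trace of a smoother as its degrees of freedom (Hastie & Tibshirani, 1990) and the decomposition of a smoother into two filters (Fraser & Potter, 1969). To our knowledge, the selection theorem, the trace inequality, and the threshold below are new.

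## 3 METHOD

We specify the data and models (3.1), recall the two objectives (3.2), and analyze their minimizers (3.3). All states are in fixed normalized coordinates.

### 3.1 OBSERVATIONS AND MODEL CLASS

Let $d\ge2$, and let $u(t)$ be a smooth injective trajectory on a compact interval, with $u'\ne0$. Sample it at

$$t_i=\vartheta(s_i),\qquad s_i=i/N,\qquad h_i=t_{i+1}-t_i,$$

where $\vartheta$ is smooth and $\vartheta'>0$. This covers uniform and logarithmic grids. Put $x(s)=u(\vartheta(s))$, $x_i=x(s_i)$, and $\tau=x'/|x'|$. The observations are

$$y_i=x_i+\sigma\xi_i,\qquad 0\le i\le N,$$

where the $\xi_i$ are independent copies of a sub-Gaussian vector with mean zero and covariance $I$.

Fix a Runge–Kutta tableau $(A,b)$ with $\sum_\ell b_\ell=1$ and stability function $\mathcal R(z)=1+zb^\top(I-zA)^{-1}\mathbf 1$. Let $\mathcal K$ be any compact set of real $d\times d$ matrices that contains $0$, is invariant under orthogonal conjugation, and has $I-A\otimes Z$ invertible for every $Z\in\mathcal K$. It specifies the allowed values of $hJ_f$.

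Fix a ball $\Omega$ containing the trajectory in its interior. The class $\mathcal F_N$ consists of the $C^1$ fields on $\Omega$ for which $N^{-1}J_f$ is $B$-Lipschitz and

$$Z_f(s):=N^{-1}\vartheta'(s)J_f(x(s))$$

stays within distance $B/N$ of $\mathcal K$. Throughout, $B$ is any sufficiently large constant, depending on the trajectory, $\vartheta$, and $\mathcal K$.

The class permits rates of order $1/h$, the scale of the rate cap in Anonymous (2027). It also contains any given smooth true field once $B$ is large.

### 3.2 TRAINING

#### 3.2.1 Derivative matching

Given fixed scales $\kappa_c>0$ and finite-difference targets $\hat d_i=\sum_jD_{ij}y_j$ at interior nodes, the unfiltered loss is

$$L_D(f)=\sum_{i,c}\left[\operatorname{asinh}\frac{f_c(y_i)}{\kappa_c}-\operatorname{asinh}\frac{\hat d_{i,c}}{\kappa_c}\right]^2.$$

#### 3.2.2 Collocation

Use the observation times as the mesh. Introduce states $U_i$, increments $K_{i\ell}$, and stages $V_{i\ell}=U_i+\sum_mA_{\ell m}K_{im}$. Define

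$$\mathcal J_N(f)=\inf_{U,K}\Big\{\sum_{i,\ell}\big|W_N(K_{i\ell}-h_if(V_{i\ell}))\big|^2+\sum_i\Big|U_{i+1}-U_i-\sum_\ell b_\ell K_{i\ell}\Big|^2+\gamma\sum_i|U_i-y_i|^2\Big\}.\tag{4}$$

Here $\gamma>0$, and $W_N$ is positive diagonal with smallest entry tending to infinity in probability. The infimum is restricted to $|U_i-y_i|\le r_N$ and $|K_i|\le r_N$. This neighborhood contains the observation-based initialization with high probability and excludes remote solutions of the stage equations. We let $N\to\infty$ with $\sigma=\sigma_N$ and

$$N^2\sigma\to\infty,\qquad r_N\to0,\qquad N^{-1}+\sigma\sqrt{\log N}=o(r_N).\tag{5}$$

The implementation described by Anonymous (2027) has $\gamma=1$. Apart from a numerical floor, its stage weights are $100/\max_i|y_{i+1,c}-y_{i,c}|$, which diverge under (5).

Call $\hat f_N\in\mathcal F_N$ a *near-minimizer* if

$$\mathcal J_N(\hat f_N)\le\inf_{\mathcal F_N}\mathcal J_N+o_P(N\sigma^2).$$

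Near-minimizers exist among tanh networks (Appendix B.3).

### 3.3 ANALYSIS

For comparison, we begin with the warm start. Its selection rule is an elementary instance of regression to the mean.

**Proposition 1.** *Fix the grid. Suppose the noise is bounded and its support contains a neighborhood of zero. For small $\sigma$, every continuous minimizer $f_\sigma$ of $\mathbb EL_D$ is smooth near each interior $x_i$, and*

$$J_{f_\sigma}(x_i)\to D_{ii}I\qquad(\sigma\to0).$$

The three-point formula has $D_{ii}=1/h_{i-1}-1/h_i$. This is zero on a uniform grid and equals $+1/t_i$ on a geometric grid. With logarithmic sampling, the expected loss therefore selects unstable eigenvalues at every interior sample.

Collocation is less direct because it also smooths the data. For a real square matrix $M$, define

$$\mathcal S(M)=\frac{\gamma}{2\pi}\int_0^{2\pi}\operatorname{tr}\big[\gamma I+(I-e^{i\omega}M)^*(I-e^{i\omega}M)\big]^{-1}d\omega.\tag{6}$$

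This is the trace, per observation, of the smoother that minimizes $\sum|p_{j+1}-Mp_j|^2+\gamma\sum|p_j-\xi_j|^2$. It measures how much noise the trajectory variables can absorb. For a unit vector $\tau$, let

$$\mathcal M(\tau)=\operatorname*{arg\,max}_{Z\in\mathcal K,\ Z\tau=0}\mathcal S(\mathcal R(Z)).$$

The maximal value $S_*$ does not depend on $\tau$.

**Proposition 2.** *Under (5), $\inf_{\mathcal F_N}\mathcal J_N/(N\sigma^2)\to\gamma(d-S_*)$ in probability. Every sequence of near-minimizers satisfies*

$$\sup_{0\le s\le1}\operatorname{dist}\big(Z_{\hat f_N}(s),\mathcal M(\tau(s))\big)\to0\quad\text{in probability}.$$

The true dynamics enter this limit only through the tangent direction. It remains to maximize (6). For a scalar $\rho$, direct integration gives

$$\mathcal S(\rho)=\frac{\gamma}{\sqrt{(\rho^2+\gamma-1)^2+4\gamma}},\qquad S_0:=\mathcal S(0)=\frac\gamma{1+\gamma},\qquad S_1:=\mathcal S(1)=\sqrt{\frac\gamma{\gamma+4}}.\tag{7}$$

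Thus $S_0+S_1\ge1$ exactly when $\gamma\ge\gamma_c$, where $\gamma_c$ is the positive root of $\gamma^3+2\gamma^2=4$.

**Proposition 3.** *Let $\gamma\ge1$.*

*(i) Every real $m\times m$ matrix satisfies $\mathcal S(M)\le mS_0$. Equality holds exactly when $M=0$ if $\gamma>1$, and exactly when $M^2=0$ if $\gamma=1$.*

*(ii) For $d\ge2$ and a unit vector $\tau\in\mathbb R^d$,*

$$\sup_{M\tau=\tau}\mathcal S(M)=(d-2)S_0+\max\{S_0+S_1,\,1\}.\tag{8}$$

*The supremum is attained if and only if $\gamma\ge\gamma_c$. In that case the only maximizer is $\tau\tau^\top$.*

The two terms in the maximum describe two uses of a transverse coordinate. It can absorb a share $S_0$ of its own noise while the tangential coordinate absorbs $S_1$. Alternatively, it can stay almost on the curve and steer the tangential coordinate through a very large coupling, changing the shares to $0$ and $1$. The proposition says that no combination of couplings, in any dimension, beats the better of these two options. Appendices A–C prove the three propositions.

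## 4 SELECTED SPECTRA

Two-stage Radau IIA has

$$\mathcal R(z)=\frac{1+z/3}{1-2z/3+z^2/6}.$$

Write $\hat Z_i=h_iJ_{\hat f_N}(x_i)$ and $\tau_i=\tau(s_i)$.

**Theorem 1.** *Use two-stage Radau IIA, assume (5), and suppose $\operatorname{diag}(0,-3,\dots,-3)\in\mathcal K$. The following hold for every sequence of near-minimizers, with limits in probability and uniform in $i$.*

*(a) If $\gamma\ge\gamma_c$, then $\hat Z_i+3(I-\tau_i\tau_i^\top)\to0$. For every $\gamma<\gamma_c$, this fails for some admissible $\mathcal K$.*

*(b) If $1\le\gamma<\gamma_c$, then for each $C$ there is a matrix $Z_C$, with eigenvalues $0$ and $-3$, such that $Z_C\in\mathcal K$ implies*

$$\mathbb P\big(\min_i\|\mathcal R(\hat Z_i)\|>C\big)\to1.$$

*(c) Suppose $Z+Z^\top\preceq0$ throughout $\mathcal K$. If $\gamma\ge1$, then $d-1$ eigenvalues of $\hat Z_i$ tend to $-3$ and the other tends to $0$. If instead $\gamma<1$, $d=2$, and $\mathcal K$ contains $\operatorname{diag}(0,z)$ for $-3\le z\le0$, then the eigenvalue $\hat z_i$ of larger modulus satisfies $\mathcal R(\hat z_i)^2\to1-\gamma$.*

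*Proof.* We have $\hat Z_i=Z_{\hat f_N}(s_i)+O(N^{-1})$, so by Proposition 2 it suffices to describe $\mathcal M(\tau)$. Note that $Z\tau=0$ implies $\mathcal R(Z)\tau=\tau$.

For $\gamma\ge\gamma_c$, Proposition 3(ii) forces $\mathcal R(Z)=\tau\tau^\top$. Since $Z$ commutes with this projection, it preserves $\tau^\perp$. On that subspace the denominator of $\mathcal R(Z)$ is invertible, so $I+Z/3=0$.

For $\gamma<\gamma_c$, consider the oblique projections

$$M_r=\begin{pmatrix}1&r\\0&0\end{pmatrix}\oplus0_{d-2}=\mathcal R\big(-3(I-M_r)\big).$$

With $\nu=|1-e^{i\omega}|^2$,

$$\mathcal S(M_r)=(d-2)S_0+\frac1{2\pi}\int_0^{2\pi}\frac{\gamma(2\gamma+\nu+1+r^2)}{(\gamma+\nu)(\gamma+1)+\gamma r^2}\,d\omega\ \longrightarrow\ (d-2)S_0+1\tag{9}$$

as $r\to\infty$. For large $r$ this exceeds $\mathcal S(\tau\tau^\top)$, which completes (a).

If also $\gamma\ge1$, the supremum in (8) is not attained. For large $r$, the value $\mathcal S(M_r)$ therefore exceeds the maximum over the compact set $\{M:M\tau=\tau,\ \|M\|\le C+1\}$. Taking $Z_C=-3(I-M_r)$ proves (b).

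In (c), $Z\tau=0$ and $Z+Z^\top\preceq0$ imply $Z^\top\tau=0$. Hence $Z=0\oplus Z_\perp$ and $\mathcal S(\mathcal R(Z))=S_1+\mathcal S(\mathcal R(Z_\perp))$. For $\gamma\ge1$, Proposition 3(i) forces $\mathcal R(Z_\perp)^2=0$, so every eigenvalue of $Z_\perp$ is $-3$. For $\gamma<1$ and $d=2$, formula (7) is maximal exactly at $\rho^2=1-\gamma$, and $\mathcal R$ takes the value $\sqrt{1-\gamma}$ on $[-3,0]$. □

For example (2) with $\gamma\ge\gamma_c$, the theorem gives

$$hJ_{\hat f_N}\to-\frac32\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\qquad\text{for every }a.$$

Doubling the number of observations asymptotically doubles the learned fast rate, even if the true system is not stiff.

The argument extends to other tableaux. If $\gamma\ge\gamma_c$ and $\mathcal K$ contains some $0\oplus Z_\perp$ with $\mathcal R(Z_\perp)=0$, then $\mathcal R(\hat Z_i)-\tau_i\tau_i^\top\to0$. The transverse eigenvalues of $\hat Z_i$ consequently approach zeros of $\mathcal R$.

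Table 1: Transverse eigenvalues selected from the same observations.

| Transcription | Numerator of $\mathcal R$ | Selected eigenvalues |
|---|---|---|
| Forward Euler | $1+z$ | $-1/h$ |
| Implicit midpoint | $1+z/2$ | $-2/h$ |
| Two-stage Radau IIA | $1+z/3$ | $-3/h$ |
| Three-stage Radau IIA, $d$ odd | $1+2z/5+z^2/20$ | $(-4\pm2i)/h$ |

## 5 DISCUSSION

An eigenvalue can be undetermined by the dynamics and still be sharply determined by the objective. In the regime of Theorem 1(a), near-minimizers obtained from independent noise realizations agree on a stable fast spectrum. That agreement is no evidence of recovery. A more informative check is to change the sampling step or the tableau and see whether the spectrum moves as in Table 1.

The theorem also bears on the choice of weights. Equal data and continuity weights reward large non-normal couplings. Increasing the data weight by 14% removes the preference for them, although the resulting fast rate remains an artifact.

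**Limitations:** The results are asymptotic and concern near-minimizers. We do not prove that Levenberg–Marquardt finds them, and we report no experiments. The noise must be isotropic and larger than $N^{-2}$, and the smoothness bound prevents the field from interpolating it. We therefore make no claim about fits to noise-free benchmarks. Subdividing the observation intervals changes the smoother (6) and requires a separate calculation. For $\gamma<1$, Proposition 2 still applies, but we have solved its matrix problem only in the planar dissipative case.

## REFERENCES

G. Alain and Y. Bengio. What regularized auto-encoders learn from the data-generating distribution. *Journal of Machine Learning Research*, 15, 2014.

Anonymous. Overcoming stiffness barriers in neural ODE training. arXiv:2612.50038, 2027.

S. Dawson, M. Hemati, M. Williams, and C. Rowley. Characterizing and correcting for the effect of sensor noise in the dynamic mode decomposition. *Experiments in Fluids*, 57, 2016.

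N. Farenga and A. Manzoni. Learning to evolve by matching velocities. arXiv:2611.00448, 2026.

D. Fraser and J. Potter. The optimum linear smoother as a combination of two optimum linear filters. *IEEE Transactions on Automatic Control*, 14, 1969.

C. Fronk and L. Petzold. The vanishing gradient problem for stiff neural differential equations. *Chaos*, 35:113113, 2025.

T. Hastie and R. Tibshirani. *Generalized Additive Models*. Chapman and Hall, 1990.

K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 4, 1991.

S. Kim, W. Ji, S. Deng, Y. Ma, and C. Rackauckas. Stiff neural ordinary differential equations. *Chaos*, 31:093122, 2021.

B.-Z. Lu and R. Tsai. Artifacts of numerical integration in learning dynamical systems. arXiv preprint, 2025.

J. Neyman and E. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16, 1948.

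J. Ramsay, G. Hooker, D. Campbell, and J. Cao. Parameter estimation for differential equations: a generalized smoothing approach. *Journal of the Royal Statistical Society B*, 69, 2007.

W. Symes. Wavefield reconstruction inversion: an example. arXiv:2003.14181, 2020.

M. Valorani. Learning stiff dynamical operators: scaling, fast-slow excitation, and eigen-consistent neural models. arXiv:2601.01632, 2026.

A. Zhu, P. Jin, B. Zhu, and Y. Tang. On numerical integration in neural ordinary differential equations. In *International Conference on Machine Learning*, 2022.

## APPENDIX

## A DERIVATIVE MATCHING

*Proof of Proposition 1.* For small $\sigma$, the $y_i$ have disjoint compact supports. The expected loss then separates over $i$, and each term is minimized by a conditional expectation. Put $m_i=\sum_jD_{ij}x_j$ and $\zeta_i=\sum_{j\ne i}D_{ij}\xi_j$. Since $\zeta_i$ is independent of $y_i$, a continuous minimizer must satisfy

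$$f_{\sigma,c}(v)=\kappa_c\sinh\mathbb E\operatorname{asinh}\frac{m_{i,c}+D_{ii}(v-x_i)_c+\sigma\zeta_{i,c}}{\kappa_c}$$

on the support of $y_i$. These expressions are smooth and admit a joint continuous extension. Their Jacobians are diagonal. Differentiate at $v=x_i$ and let $\sigma\to0$. The derivatives of $\sinh$ and $\operatorname{asinh}$ cancel in the limit, leaving $D_{ii}$. □

## B REDUCTION TO A MATRIX PROBLEM

We prove Proposition 2 by eliminating the stages and comparing (4) with linear problems on short blocks. Write $G=f/N$ and $\lambda_i=Nh_i$.

For large $N$, the functions $Z_f$ have a common Lipschitz constant and take values in a fixed compact neighborhood of $\mathcal K$ on which $I-A\otimes Z$ is invertible. Let $\mathcal Z$ be the set of all functions with these two properties. It is compact in the uniform norm. All constants below are uniform over $f\in\mathcal F_N$.

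### B.1 The local step map

Define the stage residual by

$$E(K,U,\lambda)_\ell=K_\ell-\lambda G\Big(U+\sum_mA_{\ell m}K_m\Big).$$

**Lemma 1.** *There are $\delta_0,\delta_1,C>0$ with the following property. Fix $s$, and suppose*

$$e:=|G(x(s))|+|U-x(s)|+|\lambda-\vartheta'(s)|\le\delta_1.$$

*Then $E(\cdot,U,\lambda)$ has a unique zero $K(U,\lambda)$ in $|K|\le\delta_0$, and throughout that ball*

$$|K(U,\lambda)|\le Ce,\qquad|K-K(U,\lambda)|\le C|E(K,U,\lambda)|.\tag{10}$$

*The map $\Phi(U,\lambda)=U+\sum_\ell b_\ell K_\ell(U,\lambda)$ has uniformly bounded and Lipschitz first derivatives, and $\partial_U\Phi=\mathcal R(Z_f(s))+O(e)$.*

*Proof.* Put $Z=Z_f(s)$. On the ball, $\partial_KE=I-A\otimes Z+O(\delta_0+e)$. For small $\delta_0$ and $\delta_1$, the map

$$K\mapsto K-(I-A\otimes Z)^{-1}E(K,U,\lambda)$$

is therefore $1/2$-Lipschitz. Since $E(0,U,\lambda)=O(e)$, it preserves the ball once $\delta_1$ is small relative to $\delta_0$. The contraction principle gives the zero and (10).

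The first derivatives of $E$ are uniformly bounded and Lipschitz here, so implicit differentiation gives the same for $\Phi$. It also gives $\partial_UK=(I-A\otimes Z)^{-1}(\mathbf 1\otimes Z)+O(e)$, which proves the last assertion. □

### B.2 A uniform lower bound

Fix a block length $n\ge3$. For $\xi\in(\mathbb R^d)^n$, set

$$\Lambda_n(M,\xi)=\min_{p,\,a_0,\,a_1}\ \sum_{j=0}^{n-2}|p_{j+1}-Mp_j-a_0-ja_1|^2+\gamma\sum_{j=0}^{n-1}|p_j-\xi_j|^2,$$

where $a_0,a_1\in\mathbb R^d$. Eliminating $a_0$ and $a_1$ turns the first sum into $p^\top Lp$, with $L\succeq0$ continuous in $M$. Thus

$$\Lambda_n(M,\xi)=\gamma\,\xi^\top[I-\gamma(\gamma I+L)^{-1}]\xi\le\gamma|\xi|^2.$$

Let $L^{\rm per}$ be the matrix of the periodic form $\sum_{j\in\mathbb Z/n}|p_{j+1}-Mp_j|^2$. It differs from $L$ by rank at most $3d$. The traces of $\gamma(\gamma I+L)^{-1}$ and $\gamma(\gamma I+L^{\rm per})^{-1}$ therefore differ by at most $3d$. By the discrete Fourier transform, the second trace divided by $n$ is a Riemann sum for (6). Hence, uniformly for bounded $M$,

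$$n^{-1}\mathbb E\Lambda_n(M,\xi)\to\gamma(d-\mathcal S(M)).\tag{11}$$

The same limit holds for the periodic problem.

Partition the nodes into blocks $i_0,\dots,i_0+n-1$. Discard from (4) the leftover nodes and the intervals between blocks. Fix $C_0$. We claim that each block with $|\xi|\le C_0$ has cost at least

$$\sigma^2\big[\Lambda_n(\mathcal R(Z_f(s_{i_0})),\xi)-o_P(1)\big],\tag{12}$$

uniformly over blocks, fields, and feasible trajectory variables.

We may assume the cost is at most $\gamma C_0^2\sigma^2$, since otherwise the claim is immediate. Then the vectors $p_j=(U_{i_0+j}-x_{i_0+j})/\sigma$ are bounded, and the unweighted stage residuals are $o_P(\sigma)$. Together with $|K_i|\le r_N$, this gives $|G(x_{i_0})|=O_P(r_N)$. Lemma 1 applies, so replacing each $K_i$ by $K(U_i,\lambda_i)$ changes the continuity residuals by $o_P(\sigma)$.

Expand $\Phi$ to first order at $(x_{i_0},\lambda_{i_0})$. The remainder is $O(N^{-2}+\sigma^2)=o(\sigma)$. On the block, both $x_i$ and $\lambda_i$ are affine in $j=i-i_0$ up to $O(N^{-2})$. Collecting the affine terms gives

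$$U_{i+1}-\Phi(U_i,\lambda_i)=\sigma\big[p_{j+1}-\mathcal R(Z_f(s_{i_0}))p_j-a_0-ja_1\big]+o_P(\sigma)$$

for some $a_0,a_1$. Here we replaced $\partial_U\Phi$ by $\mathcal R(Z_f)$ only where it multiplies $\sigma p_j$. The original continuity residuals are $O(\sigma)$, so squaring and summing proves (12).

The function $\Lambda_n(\mathcal R(Z),\xi)1_{\{|\xi|\le C_0\}}$ is bounded and uniformly continuous in $Z$. The noise blocks are independent. Chebyshev's inequality on a finite net of $\mathcal Z$ therefore gives a law of large numbers for the block averages, uniformly over $\mathcal Z$. Let $N\to\infty$, then $C_0\to\infty$, and then $n\to\infty$. Equations (11) and (12) yield

$$\frac{\mathcal J_N(f)}{N\sigma^2}\ge\gamma\int_0^1\big[d-\mathcal S(\mathcal R(Z_f(s)))\big]\,ds-o_P(1),\tag{13}$$

uniformly over $f\in\mathcal F_N$.

### B.3 A matching upper bound

Choose a smooth orthogonal frame $O(s)$ with $O(s)\tau(0)=\tau(s)$. Conjugating one element of $\mathcal M(\tau(0))$ by this frame gives a smooth family $Z_*(s)\in\mathcal M(\tau(s))$.

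Extend the curve and this family slightly beyond the endpoints. In tubular coordinates $x(s)+v$ with $v\perp\tau(s)$, set

$$G_0=Z_*(s)v/\vartheta'(s),\qquad G_1=x'(s)/\vartheta'(s),$$

and cut both fields off smoothly away from the curve. Because $Z_*\tau=0$, we have $\vartheta'J_{G_0}=Z_*$ on the curve. Thus $f_N=NG_0+G_1$ belongs to $\mathcal F_N$ for large $B$.

At $U=x_i$, the increments $K_\ell=x'(s_i)/N$ have stage residual $O(N^{-2})$. By (10) and $\sum b_\ell=1$,

$$\Phi(x_i,\lambda_i)=x_{i+1}+O(N^{-2}).$$

On each block take $M=\mathcal R(Z_*(s_{i_0}))$ and $p=\gamma(\gamma I+L^{\rm per})^{-1}\xi$. Set $p_i=0$ at leftover nodes. Put $U_i=x_i+\sigma p_i$ and solve the stage equations exactly. These variables are feasible with probability tending to one, by (5), (10), and $\max_i|\xi_i|=O_P(\sqrt{\log N})$. Their continuity residuals are

$$\sigma(p_{i+1}-Mp_i)+o_P(\sigma)(1+|p_i|).$$

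The smoother is a contraction, so $\mathbb E|p_i|^2\le d$. The leading term at each junction between blocks thus has expected square $O(\sigma^2)$, independently of $n$. The remaining leading terms are bounded by the periodic block costs. Apply the law of large numbers and the periodic version of (11), and then let $n\to\infty$. This gives

$$\mathcal J_N(f_N)/(N\sigma^2)\le\gamma(d-S_*)+o_P(1).\tag{14}$$

The estimates are unchanged if $f_N$ is perturbed by $O(N^{-1})$ in $C^2(\Omega)$. One-hidden-layer tanh networks are dense in $C^2$ on compact sets (Hornik, 1991), so networks also achieve (14).

### B.4 Convergence of near-minimizers

Let $\hat f_N$ be a near-minimizer, and write $G=\hat f_N/N$. By (14), its mean squared stage residual tends to zero in probability. Since $|K_i|\le r_N$ and $|V_{i\ell}-x_i|=O_P(r_N)$, it follows that $N^{-1}\sum_i|G(x_i)|^2\to0$.

The derivative of $G\circ x$ is uniformly bounded and Lipschitz. By Arzelà–Ascoli, $G\circ x\to0$ in $C^1$, in probability. Its derivative is $Z_{\hat f_N}x'/\vartheta'$, so $Z_{\hat f_N}\tau\to0$ uniformly. Moreover, (13) and (14) give

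$$\int_0^1\big[S_*-\mathcal S(\mathcal R(Z_{\hat f_N}(s)))\big]\,ds\le o_P(1).$$

From any subsequence, extract one along which these errors vanish almost surely. Every uniform limit point $Z\in\mathcal Z$ then takes values in $\mathcal K$ and satisfies $Z\tau=0$. For this $Z$ the integrand is continuous and nonnegative, so it vanishes identically. Hence $Z(s)\in\mathcal M(\tau(s))$ for every $s$.

Compactness of $\mathcal Z$ proves the asserted convergence. Substitution in (13), together with (14), gives the limiting objective value. □

## C THE TRACE INEQUALITY

Assume $\gamma\ge1$, and write

$$g=1+\gamma,\qquad c_0=1-1/\gamma,\qquad\varphi(X)=X(I+X)^{-1}.$$

The maps $\varphi$ and $X\mapsto X(gI+X)^{-1}$ preserve the positive semidefinite order. For an $m\times m$ matrix, define the deficit

$$\mathcal D(M)=m-\mathcal S(M)/S_0.$$

### C.1 An identity for the deficit

**Lemma 2.** *There are symmetric $P,Q\succeq\gamma I$ satisfying*

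$$P=\gamma I+M^\top\varphi(P)M,\qquad Q=\gamma I+M\varphi(Q)M^\top,\tag{15}$$

*such that, with*

$$H=P-\gamma I,\qquad T=H(gI+H)^{-1},\qquad Y=Q/\gamma-I,$$

$$\Gamma=Y^{1/2}\varphi(P)Y^{1/2},\qquad\Xi=\gamma^{-1}Y^{1/2}TY^{1/2},$$

*we have*

$$\mathcal D(M)=\operatorname{tr}\big[(c_0\Gamma+\Xi)(I+\Gamma)^{-1}\big].\tag{16}$$

*Proof.* Consider the form $\sum_{k\in\mathbb Z}(\gamma|v_k|^2+|v_k-Mv_{k-1}|^2)$ on $\ell^2$. Let $\Sigma$ be a diagonal block of its inverse operator. Fourier transformation gives $\mathcal S(M)=\gamma\operatorname{tr}\Sigma$.

The minimum of the form with $v_0$ fixed is $v_0^\top\Sigma^{-1}v_0$. It splits into a future part $v_0^\top Pv_0$, which includes $\gamma|v_0|^2$, and a past part $v_0^\top\Pi v_0$. Thus $\Sigma=(P+\Pi)^{-1}$. Minimizing over $v_1$ gives the first equation in (15). Minimizing over $v_{-1}$ gives

$$\Pi=(I+Y)^{-1},\qquad Y=M(\gamma I+\Pi)^{-1}M^\top.$$

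Setting $Q=\gamma\Pi^{-1}$ gives the second equation.

Since $\Sigma^{-1}=\gamma I+\Pi+M^\top\varphi(P)M$, we have

$$X:=M\Sigma M^\top=Y(I+\varphi(P)Y)^{-1}=Y^{1/2}(I+\Gamma)^{-1}Y^{1/2}.$$

Applying the Woodbury identity to $\Sigma^{-1}=I+P-Y(I+Y)^{-1}$ also gives

$$\Sigma=(I+P)^{-1}+(I+P)^{-1}X(I+P)^{-1}.$$

Now evaluate $\operatorname{tr}(H\Sigma)$ using both $H=M^\top\varphi(P)M$ and $H=I+P-gI$:

$$\operatorname{tr}(\varphi(P)X)=m+\operatorname{tr}((I+P)^{-1}X)-g\operatorname{tr}\Sigma.$$

Therefore $\mathcal D(M)=\operatorname{tr}[(2\varphi(P)-I)X]$. Finally,

$$\varphi(P)=(\gamma I+T)/g,\tag{17}$$

so $2\varphi(P)-I=c_0\varphi(P)+T/\gamma$. This proves (16). □

*Proof of Proposition 3(i).* The right side of (16) is nonnegative. By (15), $Y$ has the same range as $M$, and $T$ has the same kernel as $M$. For $\gamma>1$, equality holds exactly when $Y=0$, that is, $M=0$. For $\gamma=1$, it holds exactly when $TY=0$, that is, $M^2=0$. □

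### C.2 The effect of a neutral direction

Let $p$ be the positive solution of $p=\gamma+\varphi(p)$. Set

$$\varphi_*=\varphi(p)=\frac\gamma p,\qquad a=\frac1{1+p}\le\frac1g\le\frac12,\qquad\chi(q)=\frac{\varphi(q)}{g+\varphi(q)},\qquad\chi_*=\chi(p).$$

The function $\mathcal S$ is invariant under transposition and orthogonal conjugation. For Proposition 3(ii), we may therefore assume

$$M=\begin{pmatrix}1&0\\c&M_\perp\end{pmatrix}.$$

Put

$$\alpha=|c|^2,\qquad\beta=\|M_\perp\|^2,\qquad\varepsilon=\frac{4\beta}{3g^2(4g+\beta)}.$$

The coupling $c$ improves a lower bound for $T$ while weakening one for $Y$. The next lemma shows that the net loss is controlled by $M_\perp$ alone, however large $c$ is.

**Lemma 3.** *We have $\operatorname{tr}Y\ge1/p$ and $\operatorname{tr}(TY)\ge(1-\varepsilon)\chi_*/p$. The second inequality is strict if $\alpha>0$.*

*Proof.* Let $e$ be the first coordinate vector. For $X\succ0$, write

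$$[X]=\min_{v_1=1}v^\top Xv=1/(X^{-1})_{11},$$

so that $X\succeq[X]ee^\top$.

*Initial bounds.* Since $M^\top e=e$, equation (15) gives

$$H\succeq\varphi([P])ee^\top.\tag{18}$$

Thus $[P]\ge\gamma+\varphi([P])$. Because $q-\varphi(q)$ is increasing, $[P]\ge p$ and $H\succeq\varphi_*ee^\top$. Apply the same argument to $Q$, using a unit vector $v$ with $Mv=v$ in place of $e$. It gives $\gamma Y\succeq\varphi_*vv^\top$, and hence $\operatorname{tr}Y\ge1/p$.

For the remaining estimates, put

$$z=\varphi_*\alpha,\qquad w=\frac{gz}{g+\varphi_*},\qquad\theta=1+\frac\beta g.$$

*The gain in $T$.* We now know that $\varphi(P)\succeq\operatorname{diag}(\varphi_*,S_0I)$. Substitution in (15) gives

$$[P]\ge p+\min_v\big(\gamma|v|^2+S_0|c+M_\perp v|^2\big)=p+\gamma c^\top(gI+M_\perp M_\perp^\top)^{-1}c\ge p',$$

where $p'=p+\gamma\alpha/(g+\beta)$. By (18), $T\succeq\chi(p')ee^\top$. Using $1/\chi(q)=1+g+g/q$ and $z\le gw$, we obtain

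$$\frac{\chi_*}{\chi(p')}=1-\frac{aw}{g+\beta+z}\le1-\frac ag\,\frac w{\theta+w}.\tag{19}$$

*The loss in $Y$.* Let $q=[Q]$. Equation (15) gives $Q\succeq\gamma I+\varphi(q)(Me)(Me)^\top$. Minimizing over the transverse coordinates shows that, for $k\in\{0,1\}$,

$$[Q+kI]\ge\gamma+k+\Big(1+\frac1q+\frac\alpha{\gamma+k}\Big)^{-1}.\tag{20}$$

We claim that $\Delta:=1/q-1/p\le\alpha/3$. This is clear if $q\ge p$. Otherwise $\gamma<q<p$, and (20) with $k=0$ gives

$$\Delta+\frac\alpha\gamma\ge\frac1{q-\gamma}-\frac1{p-\gamma}=\Delta\,\frac q{q-\gamma}\,\frac p{p-\gamma}\ge(1+p)^2\Delta\ge4\Delta.$$

This proves the claim. Taking $k=1$ in (20) now yields

$$[I+Q]\ge g+\Big(\frac1{\varphi_*}+\frac{5\alpha}6\Big)^{-1}\ge g+\frac{\varphi_*}{1+z},$$

with the last inequality strict when $\alpha>0$. Since $\gamma Y_{11}=\varphi(Q)_{11}=1-1/[I+Q]$, it follows that

$$Y_{11}\ge\frac1p\Big(1-\frac ag\,\frac w{1+w}\Big).\tag{21}$$

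*Comparison.* We have $\operatorname{tr}(TY)\ge\chi(p')Y_{11}$ and $a/g\le g^{-2}\le1/4$. Equations (19) and (21) imply

$$\frac p{\chi_*}\operatorname{tr}(TY)\ge1-\frac4{3g^2}\,\frac{(\theta-1)w}{(1+w)(\theta+w)}.$$

Since $(1+w)(\theta+w)\ge(\theta+3)w$, the right side is at least $1-\varepsilon$. Strictness for $\alpha>0$ is inherited from (21). □

### C.3 The sharp threshold

*Proof of Proposition 3(ii).* Apply Lemma 2 to the scalar $M=1$. It gives

$$\delta_*:=1-\frac{S_1}{S_0}=\frac{c_0\mu_*+\eta_*}{1+\mu_*}>0,\qquad\mu_*=\frac{\varphi_*}p,\qquad\eta_*=\frac{\chi_*}{\gamma p}.$$

Set $\delta=\min\{\delta_*,c_0\}$. The upper bound in (8) is equivalent to $\mathcal D(M)\ge\delta$, and $\delta=\delta_*$ exactly when $\gamma\ge\gamma_c$.

Let $\mu_1\ge\dots\ge\mu_d\ge0$ be the eigenvalues of $\Gamma$, and define

$$\Theta=(1+\mu_1)\sum_{j\ge2}\frac{\mu_j}{1+\mu_j}\ge\sum_{j\ge2}\mu_j.$$

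Equation (16) gives

$$(1+\mu_1)\mathcal D(M)\ge c_0\mu_1+c_0\Theta+\operatorname{tr}\Xi.$$

Lemma 3 and (17) give $\operatorname{tr}\Gamma\ge(1-\varepsilon)\mu_*$ and $\operatorname{tr}\Xi\ge(1-\varepsilon)\eta_*$. Consequently,

$$\begin{aligned}(1+\mu_1)(\mathcal D(M)-\delta)&\ge(c_0-\delta)\operatorname{tr}\Gamma+\operatorname{tr}\Xi-\delta+\delta\Theta\\&\ge\delta(\Theta-\varepsilon)+(1-\varepsilon)(1+\mu_*)(\delta_*-\delta),\end{aligned}\tag{22}$$

and the last inequality is strict if $\alpha>0$.

It remains to compare $\Theta$ with $\varepsilon$. From $\varphi(P),\varphi(Q)\succeq S_0I$ we obtain

$$\Gamma\succeq S_0Y\succeq\frac\gamma{g^2}MM^\top.$$

The product of the two largest singular values of $M$ is at least $\|M_\perp\|$. Indeed, this is the $2\times2$ minor formed using $e$ and the leading left and right singular vectors of $M_\perp$. Hence

$$\mu_1\mu_2\ge\frac{\gamma^2\beta}{g^4}\ge\frac\beta{2g^3}.$$

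It follows that

$$\Theta\ge\frac{\mu_2+\mu_1\mu_2}{1+\mu_2}\ge\min\Big\{1,\frac\beta{2g^3}\Big\},\qquad\text{whereas}\qquad\varepsilon\le\min\Big\{\frac13,\frac\beta{3g^3}\Big\}.$$

Thus $\Theta\ge\varepsilon$, strictly if $\beta>0$, and (22) proves the upper bound.

Equality requires $\delta=\delta_*$ and $\alpha=\beta=0$. It therefore requires $\gamma\ge\gamma_c$ and $M=\tau\tau^\top$, and this matrix does attain the bound. For $1\le\gamma<\gamma_c$, the inequality is always strict, while the direct computation (9) shows that the bound is the supremum. □
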